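# Matching Capacity Bounds for Regular Noisy Frequency-based Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy frequency-based channel stores a message in the counts of $n$ item types. There are on average $g$ items and $r$ reads per type, and each read passes through a kernel $W$. We assume $n,r\to\infty$, $r=o(g^2)$ and $\log g=o(n)$. For kernels that satisfy a spectral regularity condition, we prove that the optimal rate is $\frac12\log r+\Delta(W)+o(1)$ nats per type, with a strong converse, where $\Delta(W)$ is the normalized logarithm of a ratio of Jeffreys volumes. The condition holds whenever each type is misread with probability at most a constant below $1/2$. For arbitrary kernels we prove an achievability bound whose additive constant is optimal. It improves the bound of Gerzon, Shomorony and Weinberger when $r/g\ge0.14$, and we show that their bound can fail for small $r/g$. We also determine the rate of short-molecule DNA storage to within $o(1)$ per type. This result assumes constant coverage, an invertible substitution matrix with positive entries, and a molecule length $L$ below an explicit threshold. A term of order $\sqrt L$ appears exactly when the matrix is not doubly stochastic.

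## I. Introduction

### A. Background and Motivation

A DNA archive is an unordered pool of molecules that is read by random sampling. In the model of Shomorony and Heckel [1], the pool holds $K$ molecules of length $L=\beta\log K$ over an alphabet $\mathcal A$. If $\beta<1/\log|\mathcal A|$, there are fewer strings than molecules, and the message is carried by the number of copies of each string. Gerzon, Shomorony and Weinberger [2] abstracted this setting as the *frequency-based channel*, with $n$ types, $ng$ stored items and $nr$ reads. For noiseless reads, the leading term $\frac12\log r$ of the rate was established in [2] for part of the short-molecule regime, and in [3] for all of it.

Noisy reads were introduced in [4]. The converse there is the noiseless bound $\frac12\log\min\{r,eg\}$. The main theorem of [4] states that the optimal code size $M^*$ satisfies
$$\frac1n\log M^*\ge\frac12\log r-\Psi\Big(\frac rg\Big)+\frac1{2n}\log\det(WW^\top)-o(1),\tag{1}$$
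where $\Psi(c)=(1+c)\log(1+c)-c\log c$. It assumes $g\to\infty$, $r=\Theta(g)$, $n=\Omega(g^{1+\zeta})$, and a "well-conditioning" of the entries and column sums of $W$.

Subsequent work has given structured schemes. Tamir, Weinberger and Guillén i Fàbregas [5] use inner codes with zero undetected error. Su, Wang and Guruswami [6] give a low-complexity scheme for symmetric substitutions, which attains the determinant term of (1) up to a loss of about $L$ bits per type. To our knowledge, no matching converse has been published for these noisy models.

For fixed alphabets, the problem is close to the noisy permutation channel [8], [9], where volume refinements are known [10]. It is also close to the theorem of Clarke and Barron [7], which expresses the capacity of a smooth family of fixed dimension through its Jeffreys volume. Those asymptotics do not apply here, because the dimension $n$ grows and the number of reads per dimension may grow arbitrarily slowly.

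### B. Contribution

Under the scaling stated in the abstract, we prove three results.

1. For *regular* kernels (Definition 1), we determine $\frac1n\log M^*$ to within $o(1)$ at every fixed error probability (Theorems 1 and 2(a)). The output alphabet is arbitrary, and no conditions are placed on individual entries or column sums.
2. For *every* kernel, we prove a bound of the form (1) with a determinant that is at least as large, and with $\Psi(r/g)$ replaced by $\frac12\log(2\pi/e)\approx0.419$ (Theorem 2(b)). This constant cannot be lowered. In particular, (1) is false as stated when $r/g$ is small (Example 1).
3. For DNA storage with a positive invertible substitution matrix, constant coverage, and $\beta$ below an explicit threshold, we determine the rate to within $o(1)$. We give its terms of order $L$ and $\sqrt L$ in single-letter form (Theorem 3).

The main tool is a Laplace-type converse whose error is uniform over all kernels and does not require the output counts to be large.

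## II. System Model

Logarithms are natural, and $\log^+=\max\{\log,0\}$. For a nonnegative vector $u$ we write $|u|=\sum_iu_i$ and $U=\operatorname{diag}(u)$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

A codeword is a vector $x\in\mathbb Z_{\ge0}^n$ with $|x|=ng$. The kernel $W$ is a row-stochastic $n\times m$ matrix, and zero columns are always deleted. The decoder observes
$$Y\sim\operatorname{Multinomial}\big(nr,\;W^\top x/(ng)\big).$$
The quantities $g,r,m,W$ depend on $n$. We fix $\epsilon\in(0,1)$ and let $M^*$ be the largest size of a code with maximal error probability at most $\epsilon$. Throughout,
$$n\to\infty,\qquad r\to\infty,\qquad r=o(g^2),\qquad\log g=o(n).\tag{2}$$
The assumptions of (1) imply (2).

For $u>0$ define the Fisher information matrix
$$J(u)=W\operatorname{diag}(W^\top u)^{-1}W^\top.\tag{3}$$
For $G\subseteq[n]$, let $J_G$ be the same function for the kernel $W_G$ formed by the rows in $G$. Then
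$$J(cu)=\frac{J(u)}c,\qquad J(u')\preceq J(u)\ \text{ if }u\le u',\qquad J(u)_{GG}\preceq J_G(u_G),\qquad J(u)\preceq U^{-1}.\tag{4}$$
The first three properties are immediate. For the last, sum the Cauchy–Schwarz inequality $(W^\top z)_j^2/(W^\top u)_j\le\sum_iW_{ij}z_i^2/u_i$ over $j$.

## III. Capacity Bounds

Let $\mathcal S=\{u>0:|u|=n\}$, with measure $du_1\cdots du_{n-1}$. The penalty due to noise is
$$\Delta(W)=\frac1n\log\frac{\int_{\mathcal S}\sqrt{\det J(u)}\,du}{\int_{\mathcal S}\prod_iu_i^{-1/2}\,du}\le0.\tag{5}$$
If $W$ is square and invertible, $e^{n\Delta(W)}$ is the probability that a Dirichlet$(\frac12,\dots,\frac12)$ vector lies in the convex hull of the rows of $W$.

**Definition 1 (Regular kernels).** A sequence of kernels is *regular* if $J(\mathbf 1)$ is invertible and
$$\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\log\det\big(I+sJ(\mathbf 1)^{-1}\big)=0.\tag{6}$$

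A sufficient condition is $\operatorname{tr}J(\mathbf 1)^{-1}=O(n)$. It holds if $W_{ii}\ge1-p$ for all $i$ and a constant $p<1/2$, however the errors are distributed. To see this, let $W_0$ consist of the first $n$ columns, and let $c_j$ be the column sums of $W$. By the Neumann series, each row of $W_0^{-1}$ has $\ell_1$ norm at most $1/(1-2p)$. Hence
$$\operatorname{tr}J(\mathbf 1)^{-1}\le\sum_{j\le n}c_j\|(W_0^{-1})_{j\cdot}\|^2\le\frac n{(1-2p)^2}.$$
This covers reads with insertions and deletions, provided each molecule is misread with probability at most $p$.

**Theorem 1 (Converse).** *Assume (2). For regular kernels and every $\epsilon\in(0,1)$,*
$$\frac1n\log M^*\le\frac12\log r+\Delta(W)+o(1).$$

**Theorem 2 (Achievability).** *Assume (2), and let $\epsilon\in(0,1)$.*

*(a) For regular kernels, $\frac1n\log M^*\ge\frac12\log r+\Delta(W)-o(1)$.*

*(b) Let the kernels be arbitrary. Let $\mu\in\mathcal S$ satisfy $\max_i\mu_i=o(n)$, $g\min_i\mu_i\to\infty$ and $g^2\min_i\mu_i/r\to\infty$. Then*
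$$\frac1n\log M^*\ge\frac12\log\frac{er}{2\pi}+\frac1n\sum_i\log\mu_i+\frac1{2n}\log\det J(\mu)-o(1).\tag{7}$$

For regular kernels the bounds match, which gives our main result:
$$\boxed{\ \frac1n\log M^*=\frac12\log r+\Delta(W)+o(1).\ }\tag{8}$$

To compare (7) with (1), take $\mu=\mathbf 1$, which is always admissible. The column sums add up to $n$, so any $n$ of them have product at most $1$. Writing $W^{T}$ for the submatrix with column set $T$, the Cauchy–Binet formula gives
$$\det J(\mathbf 1)=\sum_{|T|=n}\frac{(\det W^{T})^2}{\prod_{j\in T}c_j}\ge\det(WW^\top).$$
Moreover, $\Psi$ is increasing and $\Psi(0.14)>0.424>\frac12\log(2\pi/e)$. Thus (7) strictly improves (1) whenever $r/g\ge0.14$ and (1) is finite, and it needs no conditioning assumption. Example 2 attains (7) with equality. The constant $e/2\pi$ is the one familiar from exponential inputs on the optical intensity channel [11].

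**Example 1 (Uniform substitutions).** Fix $p\in(0,1)$. As in [4, Example 1], let $W=(1-p_n)I+\frac{p_n}n\mathbf 1\mathbf 1^\top$ with $p_n=np/(n-1)$. The eigenvalues of $J(\mathbf 1)$ are $1$ and $(1-p_n)^2$, so the kernels are regular. We claim that
$$\Delta(W)\to\min_{\tau>0}\Big\{\tau-\tfrac12\log(2e\tau)+\log\operatorname{erfc}\sqrt{\tau p}\Big\}\le\log\operatorname{erfc}\sqrt{p/2}.\tag{9}$$

The substitution $v=W^\top u$ turns the numerator of (5) into the integral of $\prod_jv_j^{-1/2}$ over $\{v\in\mathcal S:v\ge p_n\mathbf 1\}$. With $p$ in place of $p_n$, this integral equals
$$\big(e^\tau\sqrt{\pi/\tau}\operatorname{erfc}\sqrt{\tau p}\big)^nf_n(n).$$
Here $f_n$ is the density of a sum of $n$ independent variables with density proportional to $v^{-1/2}e^{-\tau v}$ on $[p,\infty)$. At the minimizing $\tau$ these variables have mean $1$, so $f_n(n)=\Theta(n^{-1/2})$ by the local limit theorem. The denominator of (5) is $(2\pi e)^{n/2}e^{O(\log n)}$. Monotonicity and continuity in $p$ now give the limit, and $\tau=1/2$ gives the inequality.

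For small $p$ the penalty is $-\sqrt{2p/\pi}+O(p)$, much larger in magnitude than the determinant term $\log(1-p)$. The errors act as a dark current proportional to the signal, as in the scalar Poisson channel of [12].

Now take $p=0.1$, $r=g/100$ and $g\sim\sqrt n$. Then (1) asserts a rate of at least $\frac12\log r-0.162-o(1)$, whereas Theorem 1 and (9) give at most $\frac12\log r-0.285+o(1)$. The step of [4] that fails is the claim that noise cannot increase the conditional entropy of the output. In this example noise averages the Poisson means, and the Poisson entropy is concave in the mean.

## IV. Application to DNA Storage

Let $q=|\mathcal A|\ge2$, $n=q^L$, $K=ng$, $N=nr$ and $W=w^{\otimes L}$. The single-nucleotide channel $w$ is a fixed invertible $q\times q$ stochastic matrix with positive entries. These kernels have a penalty of order $L$, so they are not regular and need a separate argument.

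By Sinkhorn's theorem [13],
$$w=\operatorname{diag}(\alpha)\,\bar w\operatorname{diag}(\gamma),$$
where $\bar w$ is doubly stochastic, $\alpha,\gamma>0$ and $\prod_{a\in\mathcal A}\alpha_a=1$. Define
$$\bar\gamma=\frac1q\sum_a\log\gamma_a,\qquad\Delta_w=\frac1q\log|\det w|-\frac{\bar\gamma}2,\qquad\varsigma^2=\frac1q\sum_a\log^2\alpha_a.$$
The last inequality of (4), applied to $w$ at $u=1/\alpha$, shows that $\Delta_w\le0$. Also define
$$\Phi(\mu)=\frac1n\sum_i\log\mu_i-\frac1{2n}\sum_j\log(W^\top\mu)_j,\qquad\Gamma_L=\max_{\mu\in\mathcal S}\Phi(\mu).\tag{10}$$
The constraint may be relaxed to $|\mu|\le n$, which makes this a concave program in the variables $\log\mu_i$.

**Theorem 3.** *Let $w$ be as above and $\epsilon\in(0,1)$. Let $L=\beta\log K$ and $N=\Theta(K)$, with $0<\beta<1/(\log q-2\Delta_w)$. Then (8) holds, and*
$$\frac1n\log M^*=\frac12\log\frac{er}{2\pi}+\frac Lq\log|\det w|+\Gamma_L+o(1).\tag{11}$$
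*Furthermore,*
$$\frac1n\log M^*=\frac12\log r+L\Delta_w-\varsigma\sqrt{\frac L{2\pi}}+O(1).\tag{12}$$
*If $w$ is doubly stochastic, then $\Gamma_L=0$ and $\varsigma=0$. Otherwise $\varsigma>0$ and $\Delta_w>\frac1q\log|\det w|$.*

The range of $\beta$ contains every value for which the DNA bound of [4] has a positive leading term, and it extends down to $0$. When $w$ is not doubly stochastic, (12) exceeds that bound already in the leading term.

**Example 2 (Symmetric substitutions).** Let $q=4$, with substitution probability $p\in(0,3/4)$. If $1/\beta>\log4-\frac32\log(1-\frac{4p}3)$, then
$$\frac1n\log M^*=\frac12\log\frac{er}{2\pi}+\frac{3L}4\log\Big(1-\frac{4p}3\Big)+o(1).$$

**Example 3 (Binary asymmetric substitutions).** Let $q=2$, with crossover probabilities $a,b\in(0,1)$ and $a+b\ne1$. The constants in (12) are
$$\Delta_w=\frac12\log\Big|\sqrt{(1-a)(1-b)}-\sqrt{ab}\Big|,\qquad\varsigma=\frac14\Big|\log\frac{a(1-a)}{b(1-b)}\Big|.$$

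## V. Proof Outline of Theorems 1–3

We fix $\delta\in(0,1/10]$ and take $n$ large depending on $\delta$. The constant in a term $O(\delta n)$ depends at most on $\epsilon$.

For $\Omega\subseteq(0,\infty)^n$ let
$$\mathcal V(\Omega)=(2\pi)^{-n/2}\int_\Omega\sqrt{\det J(u)}\,e^{-|u|/2}\,du.$$
If $\Omega$ is the cone over $\mathcal T\subseteq\mathcal S$, radial integration gives
$$\mathcal V(\Omega)=\frac{\Gamma(n/2)}{\pi^{n/2}n^{n/2-1}}\int_{\mathcal T}\sqrt{\det J}=\frac{e^{O(\log n)}}{(2\pi e)^{n/2}}\int_{\mathcal T}\sqrt{\det J}.\tag{13}$$
In particular, $\mathcal V((0,\infty)^n)=e^{n\Delta(W)}$.

### A. Counting Codewords in Cells

Let $\kappa=\delta^{-6}$ and $\mathbb A=\{0\}\cup\{(1+\delta)^k:k=0,1,\dots\}$. The *cell* of $a\in\mathbb A^n$ consists of the vectors $t\ge0$ whose entries round down to $a$ in $\mathbb A$. Put $A=\operatorname{diag}(a)$, and let $W_{\cdot j}$ be the $j$th column of $W$. For $j$ with $(W^\top a)_j>0$, the vector $v_j=AW_{\cdot j}/(W^\top a)_j$ is a probability vector. Define
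$$F(a)=\sum_j(W^\top a)_jv_jv_j^\top,\qquad\omega(a)=\delta^n\det\Big(\frac{F(a)+\kappa I}{2\pi e}\Big)^{1/2},\qquad\mathcal Z=\sum_{|a|\le(1+\delta)nr}\omega(a).$$
On the support $G$ of $a$, the matrix $F(a)$ equals $A_GJ_G(a_G)A_G$, and it vanishes elsewhere. Hence $F(a)\preceq A$.

**Proposition 1.** *For arbitrary kernels, both $\log M^*$ and $\frac n2\log r+n\Delta(W)$ are at most $\log\mathcal Z+O(\delta n)$.*

The proof uses a mixture output law for each cell, as in [7]. In place of asymptotic normality it uses a variational inequality and fourth moments.

### B. Characterizing the Capacity Penalty

Making a few types very rare can remove the interference that they cause to many others. For regular kernels, this gains nothing at the scale of interest.

**Proposition 2.** *For regular kernels there is $\eta>0$, depending on $\delta$ but not on $n$, such that*
$$\log\mathcal Z\le\tfrac n2\log r+\log\mathcal V([\eta,1/\eta]^n)+O(\delta n).$$

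**Proposition 3.** *For regular kernels and each fixed $\eta\in(0,1)$,*
$$\log M^*\ge\tfrac n2\log r+\log\mathcal V([\eta,1/\eta]^n)-o(n).$$

The decoder in Proposition 3 spends a small fraction of the reads on locating the codeword roughly. It uses the rest in a linear estimator matched to that location.

Propositions 1 and 2, together with $\mathcal V\le e^{n\Delta(W)}$, give Theorem 1 as $\delta\downarrow0$. Propositions 3, 2 and 1 give
$$\log M^*\ge\log\mathcal Z-O(\delta n)\ge\tfrac n2\log r+n\Delta(W)-O(\delta n),$$
which yields Theorem 2(a).

For Theorem 3 we evaluate $\mathcal Z$ directly. Reverse hypercontractivity [14] excludes very small output intensities. A mean-field argument in the spirit of [15], with a net built by Maurey's sampling method [16], then reduces $\mathcal Z$ to (10). Theorem 2(b) supplies the matching codes. The appendices contain the full proofs.

## VI. Conclusion

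Under (2), the cost of identification noise for a regular kernel is given by a ratio of Jeffreys volumes. The same formula holds for DNA storage with positive invertible substitution noise in the range of Theorem 3. Our exact results do not cover rank-deficient kernels, erasures or deletions at a fixed rate per nucleotide, values of $\beta$ at or above the threshold, or depths $r$ of order $g^2$ and beyond. The codes are random, and we do not address their complexity.

## Appendix A. Full Proof of Proposition 1

We use two standard facts. The first is the Fischer–Hadamard inequality: $\det H\le\det H_{GG}\prod_{i\notin G}H_{ii}$ for $H\succeq0$.

For the second, let $Y_j\sim\operatorname{Poi}(\lambda_j)$ be independent, and let $\phi_j$ be fixed vectors. Put $S=\sum_j(Y_j-\lambda_j)\phi_j$ and $\Xi=\sum_j\lambda_j\phi_j\phi_j^\top$. Since every cumulant of $Y_j$ equals $\lambda_j$,
$$\mathbb E\|S\|^2=\operatorname{tr}\Xi,\qquad\operatorname{Var}\|S\|^2=2\operatorname{tr}\Xi^2+\sum_j\lambda_j\|\phi_j\|^4.\tag{14}$$

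Let $P_t$ be the law of independent counts $Y_j\sim\operatorname{Poi}((W^\top t)_j)$. We call a sample from $P_{r'x/g}$ a *Poisson observation of depth $r'$*.

**Lemma 1.** *A code for the channel $t\mapsto P_t$ that lies in the cell of $a$ and has maximal error at most $(1+\epsilon)/2$ has at most $e^{O(\delta n)}\omega(a)$ codewords. The decoder may be randomized.*

*Proof.* **Step 1: Zero coordinates.** For each $i$ with $a_i=0$, reveal the number of reads that came from type $i$. Also reveal the histogram of all other reads. The original output can be simulated from these data.

Each revealed number is $\operatorname{Poi}(t_i)$ with $t_i<1$, so its likelihood ratio against $\operatorname{Poi}(1)$ is at most $e$. Each such coordinate contributes the factor $\delta\sqrt{\kappa/2\pi e}\ge e$ to $\omega(a)$. It therefore suffices to bound a likelihood ratio for the remaining $n'\le n$ coordinates. In Steps 2–4 all vectors and matrices, and $\omega(a)$, are restricted to these coordinates.

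**Step 2: The output law.** Write $t=A(\mathbf 1+z)$ with $z\in[0,\delta]^{n'}$. Let $\lambda^0=W^\top a$ and $\lambda=W^\top t$, so that $\lambda_j=\lambda_j^0(1+v_j^\top z)$.

Define $Q$ as follows. Draw $z'\in\mathbb R^{n'}$ from the density
$$\pi(z')=\prod_i\frac{\exp\big(-\operatorname{dist}(z_i',[0,\delta])/\delta^2\big)}{\delta+2\delta^2},$$
and then draw independent Poisson counts with means $\lambda_j^0\max\{1+v_j^\top z',\frac12\}$. The law $Q$ depends only on the cell.

Put $\tilde v_j=(\lambda_j^0/\lambda_j)v_j$. At $z'=z+h$, the $j$th mean divided by $\lambda_j$ is
$$\rho_j=\max\{1+d_j,\ \lambda_j^0/(2\lambda_j)\},\qquad d_j=\tilde v_j^\top h.$$
For all real $d_j$,
$$\log\rho_j\ge d_j-\tfrac12d_j^2-8|d_j|^3,\qquad\rho_j-1\le d_j+8|d_j|^3.$$
For $d_j\ge-\frac12$ these follow from $\rho_j=1+d_j$ and Taylor's formula. For $d_j<-\frac12$ they follow from $\rho_j\in[\frac14,\frac12]$. Thus $Q(Y)/P_t(Y)=\int\pi(z+h)e^{\ell(h)}dh$, where
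$$\ell(h)\ge\sum_j(Y_j-\lambda_j)d_j-\frac12\sum_jY_jd_j^2-8\sum_j(Y_j+\lambda_j)|d_j|^3.\tag{15}$$

**Step 3: A variational bound.** Let $\Sigma=(F(a)+\kappa I)^{-1}$ and $\phi_j=\Sigma^{1/2}\tilde v_j$. Define $S$ and $\Xi$ as in (14), and let $H=\sum_j(Y_j-\lambda_j)\phi_j\phi_j^\top$. Since $\lambda\ge\lambda^0$,
$$\Xi\preceq I,\qquad\|\phi_j\|^2\le1/\kappa,\qquad\sum_j\lambda_j\|\phi_j\|^2\le n.\tag{16}$$
Take $h=\Sigma^{1/2}(S+\xi)$, where $\xi$ is an independent standard Gaussian vector. Then $d_j=\phi_j^\top(S+\xi)$. For each $Y$, Jensen's inequality gives
$$\log\frac{Q(Y)}{P_t(Y)}\ge\mathbb E_\xi\big[\log\pi(z+h)+\ell(h)\big]+\frac12\log\det(2\pi e\Sigma).$$
The first two terms of (15) have $\xi$-average
$$\|S\|^2-\tfrac12S^\top(\Xi+H)S-\tfrac12\operatorname{tr}(\Xi+H).$$
Using $\Xi\preceq I$, we obtain $\log(P_t(Y)/Q(Y))\le\log\omega(a)+2\delta n+\mathcal R$, where
$$\mathcal R=\tfrac12\big|\|S\|^2-\operatorname{tr}\Xi\big|+\tfrac12|\operatorname{tr}H|+\tfrac12|S^\top HS|+8\,\mathbb E_\xi\sum_j(Y_j+\lambda_j)|d_j|^3+\delta^{-2}\mathbb E_\xi\|h\|_1.$$

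**Step 4: The remainder.** By (14) and (16), the first two terms of $\mathcal R$ have mean $O(\sqrt n)$. Since $\mathbb E\|h\|^2\le2n/\kappa$, the last term has mean at most $\sqrt2\,\delta n$.

For the third term, expansion of the fourth moments gives
$$\mathbb E\|HS\|^2=\Big\|\sum_j\lambda_j\|\phi_j\|^2\phi_j\Big\|^2+\sum_{j,k}\lambda_j\lambda_k\Big[\|\phi_j\|^2(\phi_j^\top\phi_k)^2+(\phi_j^\top\phi_k)^3\Big]+\sum_j\lambda_j\|\phi_j\|^6.$$
Because $\Xi\preceq I$, the first summand is at most $\sum_j\lambda_j\|\phi_j\|^4\le n/\kappa$. The double sum is at most $2\operatorname{tr}\Xi^2/\kappa$, and the last sum is at most $n/\kappa$. Hence $\mathbb E\|HS\|^2\le4n/\kappa$, and Cauchy–Schwarz gives $\mathbb E|S^\top HS|\le2n/\sqrt\kappa$.

For the fourth term, $d_j$ is centered and has variance at most $2\|\phi_j\|^2$. Its fourth cumulant is $\sum_k\lambda_k(\phi_j^\top\phi_k)^4\le\|\phi_j\|^4$. So $(\mathbb Ed_j^4)^{1/4}\le2\|\phi_j\|$. Increasing $Y_j$ by one changes $d_j$ by $\|\phi_j\|^2\le\|\phi_j\|$. The identity $\mathbb E[Y_jf(Y_j)]=\lambda_j\mathbb Ef(Y_j+1)$ therefore gives
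$$\mathbb E\sum_j(Y_j+\lambda_j)|d_j|^3\le35\sum_j\lambda_j\|\phi_j\|^3\le35n/\sqrt\kappa.$$
Altogether, $\mathbb E\mathcal R=O(\delta n)$.

**Step 5: Counting.** Restore the coordinates of Step 1. By Markov's inequality, for a suitable $C=C(\epsilon)$ the likelihood ratio exceeds $e^{C\delta n}\omega(a)$ with probability at most $(1-\epsilon)/4$. Under the reference law, each message is therefore decoded with probability at least $\frac{1-\epsilon}4e^{-C\delta n}/\omega(a)$. These probabilities sum to at most $1$. ∎

*Proof of Proposition 1.* A Poisson observation of depth $(1+\delta)r$ contains at least $nr$ reads with probability $1-o(1)$. By subsampling, a code for the original channel becomes a code for $P_t$, with $t=(1+\delta)rx/g$ and error at most $\epsilon+o(1)$. Summing Lemma 1 over the cells gives the bound on $M^*$.

For the second bound, (13) and homogeneity give
$$r^{n/2}e^{n\Delta(W)}=e^{O(\log n)}(2\pi e)^{-n/2}\int_{t>0,\ |t|\le nr}\sqrt{\det J(t)}\,dt.$$
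On the cell of a vector $a$ with support $G$, (4) and Fischer–Hadamard give $\det J(t)\le\det J_G(a_G)\prod_{i\notin G}t_i^{-1}$. The integral over this cell is thus at most $2^{n-|G|}\delta^{|G|}\sqrt{\det F(a)_{GG}}$. Since $\delta\sqrt\kappa\ge2$, this is at most $(2\pi e)^{n/2}\omega(a)$. ∎

## Appendix B. Full Proof of Proposition 2

Put
$$\tilde\omega(a)=\delta^n\det\Big(\frac{F(a)+\kappa I}{2\pi r}\Big)^{1/2}e^{-|a|/2r},\qquad\psi(y)=\delta\sqrt{\frac{y+\kappa}{2\pi r}}\,e^{-y/2r}.$$
Then $\mathcal Z\le r^{n/2}e^{\delta n/2}\sum_a\tilde\omega(a)$, and $\tilde\omega(a)\le\prod_i\psi(a_i)$ by Hadamard's inequality.

For fixed $\theta\in(0,1)$, fixed $B\ge1$ and large $r$, comparison with $\int u^{-1/2}e^{-u/2}du$ gives
$$\sum_y\psi(y)\le C,\qquad\sum_{y<\theta r}\psi(y)\le C\sqrt\theta,\qquad\sum_{y>Br}\psi(y)\le Ce^{-B/3}.\tag{17}$$
Here $y$ ranges over $\mathbb A$ and $C$ is absolute. The term $\kappa$ contributes only $O_\delta(r^{-1/2}\log r)$ to these sums.

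By (6), we can choose $s_0\in(0,1)$ with $\det(I+s_0J(\mathbf 1)^{-1})\le e^{\delta n}$ for large $n$. Then $\det J(\mathbf 1)\ge s_0^ne^{-\delta n}$, so $\mathcal V([1,2]^n)\ge c^n$ for some $c>0$. For small $\theta$ define
$$B=12\log(1/\theta),\qquad s=s_0/B,\qquad\eta=\delta s\theta^2/8.$$
Choose $\theta_1\le\delta^2$ so small that $\sqrt{2\pi}/(\eta\sqrt s)\le\theta^{-3}$ for all $\theta\le\theta_1$. Let $\theta_{k+1}=\theta_k^8$, and let $n_k(a)$ be the number of entries of $a$ in the window $[\theta_{k+1}r,\theta_kr)$.

**Step 1: Some window is nearly empty.** Call $a$ *bad* if $n_k(a)\log(1/\theta_k)>\delta n$ for every $k\le k_0$. Multiply $\psi$ by $\theta_k^{-1/4}$ on the $k$th window, for $k\le k_0$. By (17), the modified function still has sum at most an absolute constant $C'$. Therefore
$$\sum_{a\text{ bad}}\tilde\omega(a)\le (C')^ne^{-k_0\delta n/4}.$$
Fix $k_0$ so large that this is at most $c^n\le\mathcal V([1,2]^n)$.

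It remains to bound, for each $k\le k_0$ and $\theta=\theta_k$, the sum over those $a$ with $n_k(a)\log(1/\theta)\le\delta n$.

**Step 2: Moving the extreme coordinates.** Let $u=a/r$, $G=\{i:\theta\le u_i\le B\}$ and $E=[n]\setminus G$. For large $r$ we have $\kappa\le rs\theta^2$. By (4) and Fischer–Hadamard,
$$\tilde\omega(a)\le\prod_{i\in E}\psi(a_i)\prod_{i\in G}\frac{\delta u_i}{\sqrt{2\pi}}\cdot\det\big(J_G(u_G)+sI\big)^{1/2}e^{-|u_G|/2}.\tag{18}$$
Consider any $v$ in the box
$$\mathcal B_a=\prod_{i\in G}\Big(\frac{u_i}{1+\delta},u_i\Big]\times[\eta,2\eta]^E\subseteq[\eta,B]^n.$$
Let $\lambda^G=W_G^\top v_G$ and $\lambda^E=W_E^\top v_E$. Since $v_i\ge\theta/2$ on $G$, we have $\sum_{i\in G}W_{ij}^2\le(2\lambda_j^G/\theta)^2$. Hence the positive semidefinite matrix $J_G(v_G)-J(v)_{GG}$ has trace
$$\sum_{j:\lambda_j^G>0}\frac{\lambda_j^E\sum_{i\in G}W_{ij}^2}{\lambda_j^G(\lambda_j^G+\lambda_j^E)}\le\frac{4|v_E|}{\theta^2}\le\delta sn.$$
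It follows that
$$\det(J_G(u_G)+sI)\le e^{\delta n}\det(J(v)_{GG}+sI)\le e^{\delta n}s^{-|E|}\det(J(v)+sI)\le e^{2\delta n}s^{-|E|}\det J(v).$$
The first inequality uses $v_G\le u_G$ and the trace bound. The second holds because a Schur complement of $J(v)+sI$ is at least $sI$. The third uses $J(v)\succeq J(\mathbf 1)/B$.

Integrating over $\mathcal B_a$, and using $|v|\le|u_G|+\delta n$, we deduce from (18) that
$$\tilde\omega(a)\le e^{3\delta n}\,\mathcal V(\mathcal B_a)\prod_{i\in E}\frac{\sqrt{2\pi}\,\psi(a_i)}{\eta\sqrt s}\le e^{3\delta n}\,\mathcal V(\mathcal B_a)\prod_{i\in E}\theta^{-3}\psi(a_i).$$

**Step 3: Summation.** The factors $\theta^{-3}$ that belong to the $k$th window have product at most $e^{3\delta n}$. For fixed $E$, the boxes of distinct $a_G$ are disjoint. Summing over $a_G$, $a_E$ and $E$ therefore gives at most
$$e^{6\delta n}\,\mathcal V([\eta,B]^n)\Big(1+\sum_{y<\theta r}\psi(y)+\theta^{-3}\sum_{y<\theta^8r}\psi(y)+\theta^{-3}\sum_{y>Br}\psi(y)\Big)^n.$$
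By (17), the expression in parentheses is at most $1+3C\sqrt\theta\le1+3C\delta$.

Finally, add the $k_0$ resulting bounds to the bound for bad $a$. All the boxes involved lie in one box $[\eta',1/\eta']^n$ with $\eta'$ independent of $n$. ∎

## Appendix C. Full Proofs of Theorem 2(b) and Proposition 3

### A. Decoding with an Ellipsoid

The decoder can order its reads at random and discard some of them. In this way it simulates independent Poisson observations of depths $\delta r$ and $r'=(1-2\delta)r$, with failure probability $o(1)$.

We use the following form of random coding. Let $\mathcal X$ be a set of valid inputs. Suppose the decoder can form a list of at most $\ell$ vectors that contains the input with probability $1-o(1)$, uniformly on $\mathcal X$. Then
$$M^*\ge|\mathcal X|/(2n\ell).\tag{19}$$
Indeed, if $M=\lfloor|\mathcal X|/(n\ell)\rfloor\ge1$, draw $2M$ codewords independently and uniformly from $\mathcal X$, and decode to the unique codeword in the list. The average error is at most $o(1)+2/n$. Fix the randomness and discard the worse half of the codewords. If $M=0$, then (19) is trivial.

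**Lemma 2.** *Fix $B\ge1$. Let $a\in(0,\infty)^n$ satisfy $(ra_i+1)/(ga_i)^2\le\delta^2$ for all $i$. There are a vector $b\ge0$ with $|b|\le n$ and a list $\mathcal L_a\subset\mathbb Z^n$, computed from a Poisson observation of depth $r'$, such that*
$$|\mathcal L_a|\le e^{O(\delta n)}g^n(2\pi e/r)^{n/2}\det J(a)^{-1/2}.$$
*The list contains the input $x$ with probability $1-O_{\delta,B}(1/n)$ whenever the numbers $z_i=x_i/(ga_i)$ satisfy $\max_iz_i\le B$ and $b^\top z\le(1+5\delta)n$.*

*Proof.* Let $v_j=AW_{\cdot j}/(W^\top a)_j$, $F=r'AJ(a)A$ and $\tau=\delta^2/B^2$. Set
$$\Sigma=(F+\tau I)^{-1},\qquad\phi_j=\Sigma^{1/2}v_j,\qquad b_i=r'a_i\sum_jW_{ij}\|\phi_j\|^2.$$
Then $|b|=\operatorname{tr}(\Sigma F)\le n$.

The estimate $\hat z=\Sigma\sum_jY_jv_j$ satisfies
$$\Sigma^{-1/2}(\hat z-z)=S-\tau\Sigma^{1/2}z,$$
with $S$ as in (14). The last term has norm at most $\delta\sqrt n$. Also $\operatorname{tr}\Xi=b^\top z$, $\Xi\preceq BI$ and $\|\phi_j\|^2\le1/\tau$. So (14) gives $\operatorname{Var}\|S\|^2=O_{\delta,B}(n)$. By Chebyshev's inequality, with the stated probability,
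$$\|\Sigma^{-1/2}(\hat z-z)\|\le(1+4\delta)\sqrt n.$$

Let $\mathcal L_a$ consist of the integer vectors $x$ that satisfy this inequality. Surround each of them by a unit cube. Since $F\preceq rA$, the assumption on $a$ places these disjoint cubes in the same ellipsoid with radius $(1+5\delta)\sqrt n$. Its volume in the $x$ coordinates is at most
$$(1+5\delta)^n(2\pi e)^{n/2}\sqrt{\det\Sigma}\,\prod_i(ga_i).$$
The bound follows from $\det\Sigma\le1/\det F$. ∎

### B. Proof of Theorem 2(b)

We may assume $\det J(\mu)>0$. Let $\zeta_1,\dots,\zeta_n$ be independent, with density proportional to $e^{-\zeta/(1-\delta)}$ on $[0,B-1]$. For large $B=B(\delta)$, this density is at most $e^{2\delta-\zeta}$ and its mean lies in $[1-2\delta,1-\delta]$. Take $b$ from Lemma 2 with $a=\mu$.

By Markov's inequality, $b^\top\zeta\le n$ with probability at least $\delta$. Since $\max_i\mu_i=o(n)$, Chebyshev's inequality shows that $\mu^\top\zeta$ and $|\zeta|$ lie in $[(1-3\delta)n,n]$ with probability $1-o(1)$. The set where all three conditions hold thus has probability at least $\delta/2$, and so has volume at least $\frac\delta2e^{(1-5\delta)n}$.

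On this set, the vector $(\lfloor g\mu_i\zeta_i\rfloor)_i$ takes at least $\frac\delta2e^{(1-5\delta)n}\prod_i(g\mu_i)$ values. Keep the values with the most frequent sum $k$, which satisfies $(1-4\delta)ng\le k\le ng$. This loses a factor of at most $ng+1=e^{o(n)}$.

Add to all of them one fixed integer vector with sum $ng-k$ and $i$th entry in $[0,\lceil4\delta g\mu_i\rceil]$. The result is a set $\mathcal X$ of valid inputs with $z_i\le\zeta_i+5\delta$, so Lemma 2 applies to each of them. Now (19) gives (7) up to $O(\delta)$, and we let $\delta\downarrow0$. ∎

### C. Proof of Proposition 3

**Step 1: The inputs.** The box $[\eta,1/\eta]^n$ lies in the cone over $\mathcal T=\mathcal S\cap[\eta^2,\eta^{-2}]^n$. Round each $u\in\mathcal T$ to a valid input by
$$x_1+\dots+x_k=\lfloor g(u_1+\dots+u_k)\rfloor,\qquad k\le n.$$
Then $|x_i-gu_i|<1$, and each fiber has measure at most $g^{1-n}$. With $B=2\eta^{-2}$, we have $x/g\in[1/B,B]^n$ and $\det J(x/g)\ge e^{-o(n)}\det J(u)$.

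By (4), $\log\det J$ varies by at most $2n\log B$ on this box. Thus (13) and the pigeonhole principle give a set $\mathcal X$ of such inputs and a number $D$ with
$$\sqrt{\det J(x/g)}\ge D\ \text{ on }\mathcal X,\qquad|\mathcal X|D\ge e^{-o(n)}g^n(2\pi e)^{n/2}\,\mathcal V([\eta,1/\eta]^n).\tag{20}$$

**Step 2: Rough location.** Let $u=x/g$, and let $Y'$ be the observation of depth $\delta r$. Let $\Pi$ project onto the eigenvectors of $J(\mathbf 1)$ with eigenvalue at least $r^{-1/2}$. By (6), $d=\dim\ker\Pi=o(n)$. The vector
$$\hat u=(\delta r)^{-1}\Pi J(\mathbf 1)^{-1}W\operatorname{diag}(W^\top\mathbf 1)^{-1}Y'$$
has mean $\Pi u$ and covariance at most $\frac B{\delta r}\Pi J(\mathbf 1)^{-1}\Pi$. The trace of this matrix is at most $Bn/(\delta\sqrt r)$. Put $\chi=\max\{r^{-1/8},d/n\}=o(1)$. Then $\|\hat u-\Pi u\|\le\chi\sqrt n$ with probability $1-o(1)$.

The ball of radius $B\sqrt n$ in $\ker\Pi$ has a $\chi\sqrt n$-net of size $(3B/\chi)^d=e^{o(n)}$. Adding its points to $\hat u$ gives a family of vectors, one of which is within $2\chi\sqrt n$ of $u$. That vector differs from $u$ by more than $\delta/B$ in at most $4\chi^2B^2n/\delta^2=o(n)$ coordinates.

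Enlarge the family by replacing up to that many coordinates, in all possible ways, with multiples of $\delta/B$ in $[0,B]$. Then add $\delta/B$ to every coordinate. We obtain $e^{o(n)}$ candidates $a$, and with probability $1-o(1)$ one of them satisfies $u\le a\le(1+2\delta)u$.

**Step 3: Precise location.** Keep the candidates with $a\ge\mathbf 1/B$ and $\sqrt{\det J(a)}\ge(1+2\delta)^{-n/2}D$. The good candidate survives, and it has $z\le\mathbf 1$.

Using the independent observation of depth $r'$, take the union of the lists $\mathcal L_a$ of Lemma 2. It contains $x$ with probability $1-o(1)$, and its size is at most $e^{O(\delta n)}g^n(2\pi e/r)^{n/2}/D$. Combine (19) and (20), and let $\delta\downarrow0$ with $\eta$ fixed. ∎

## Appendix D. Full Proof of Theorem 3

### A. Preliminaries

Apart from those in $O(\delta n)$, constants may now depend on $w$, $\beta$, $\delta$ and the coverage. Operations on vectors are entrywise. We write $\langle f\rangle=\frac1n\sum_if_i$ and $\|f\|_s=\langle f^s\rangle^{1/s}$.

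Extend $\alpha$ and $\gamma$ multiplicatively to strings, and put $P=\bar w^{\otimes L}$. Then $W=\operatorname{diag}(\alpha)P\operatorname{diag}(\gamma)$. Let $\sigma_k$ be the singular values of $P$, and let $X_k=\log(re^{L\bar\gamma}\sigma_k^2)$.

At a uniformly random index, each of $\log\alpha$, $\log\gamma$ and $X$ is a shifted sum of $L$ bounded i.i.d. variables. Their means are $0$, $L\bar\gamma$ and $\bar X=\log r+2L\Delta_w$. The assumption on $\beta$ gives $\bar X\ge cL$ for some $c>0$. By Hoeffding's inequality, a deviation of size $t$ from any of these means has probability at most $2e^{-c't^2/L}$. Set
$$E=\{i:|\log\alpha_i|>L^{2/3}\},\qquad\theta=e^{-L^{3/4}},\qquad\mu^0=\min\{1,1/\alpha\}.$$
Then $L|E|=o(n)$ and $P^\top(\alpha\mu^0)\le\mathbf 1$.

We use the following case of [14, Corollary 1.11]. Let $T_\vartheta=(1-\vartheta)I+\frac\vartheta q\mathbf 1\mathbf 1^\top$, $0<s<1$ and $1-\vartheta\le\frac{1-s}{1+s}$. Then $\|T_\vartheta^{\otimes L}f\|_{-s}\ge\|f\|_s$ for all $f>0$.

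Take $\vartheta=q\min_{a,b}\bar w_{ab}\in(0,1)$ and $s=\vartheta/2$. Then $\bar w^\top$ is $T_\vartheta$ times a doubly stochastic matrix. By Jensen's inequality, a doubly stochastic matrix does not decrease $\|\cdot\|_s$. Hence, by continuity,
$$\|P^\top\nu\|_{-s}\ge\|\nu\|_s\qquad\text{for all nonzero }\nu\ge0.\tag{21}$$
Since $\log(1+y)\le y^s/s$, it follows that, uniformly in $\nu$,
$$\|\nu\|_s\ge e^{-L^{2/3}}\quad\Longrightarrow\quad\langle\log(P^\top\nu+\sqrt\theta)\rangle\le\langle\log P^\top\nu\rangle+o(1).\tag{22}$$

### B. Evaluation of $\Gamma_L$

With $\nu=\alpha\mu$, Jensen's inequality gives
$$\Phi(\mu)+\tfrac12L\bar\gamma=\langle\log\nu\rangle-\tfrac12\langle\log P^\top\nu\rangle\le\tfrac12\langle\log\nu\rangle=\tfrac12\langle\log\mu\rangle.\tag{23}$$
Thus the maximum in (10) is attained. If $w$ is doubly stochastic, then $\alpha=\gamma=\mathbf 1$ and $\Gamma_L=\Phi(\mathbf 1)=0$.

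Since $|\mu^0|\le n$ and $\Phi(c\mu)=\Phi(\mu)+\frac12\log c$, we have
$$\Gamma_L+\tfrac12L\bar\gamma\ge\Phi(\mu^0)+\tfrac12L\bar\gamma\ge-\tfrac12\langle|\log\alpha|\rangle.$$

For an upper bound, let $m_0$ be a median of $\log\alpha$. Choose $\chi\in[0,1]^n$ with $\langle\chi\rangle=\frac12$, equal to $1$ where $\log\alpha>m_0$ and to $0$ where $\log\alpha<m_0$. For $\mu\in\mathcal S$, Jensen's inequality and (21) give
$$\langle2\chi\log\nu\rangle\le\log\|\nu\|_s+\frac{\log2}s\le\langle\log P^\top\nu\rangle+\frac{\log2}s,\qquad\langle2(1-\chi)\log\mu\rangle\le\log2.$$
Therefore
$$\Gamma_L+\tfrac12L\bar\gamma\le\langle(1-\chi)\log\alpha\rangle+O(1)=-\tfrac12\langle|\log\alpha-m_0|\rangle+O(1).$$

By the mean central limit theorem [17], a sum of $L$ bounded centered i.i.d. variables of variance $\varsigma^2$ is within Wasserstein-1 distance $O(1)$ of $\mathcal N(0,\varsigma^2L)$. The mean absolute deviation of this Gaussian is smallest about $0$, where it equals $\varsigma\sqrt{2L/\pi}$. The two bounds thus give
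$$\Gamma_L=-\tfrac12L\bar\gamma-\varsigma\sqrt{L/2\pi}+O(1).\tag{24}$$
So (11) implies (12).

Suppose that $w$ is not doubly stochastic. Its column sums $\gamma_a(\bar w^\top\alpha)_a$ then have product less than $1$. By Jensen's inequality this product is at least $\prod_a\gamma_a$, so $\bar\gamma<0$. Also, $\varsigma=0$ would give $\alpha=\mathbf 1$ and $\bar w\gamma=\mathbf 1$. Since $\bar w$ is invertible, this would force $\gamma=\mathbf 1$, a contradiction. This proves the last assertion of the theorem.

Let $R$ denote the right side of (11) without the term $o(1)$. By (24), $R=\bar X/2+O(\sqrt L)$.

### C. Converse

By Proposition 1, it suffices to show that $\log\mathcal Z\le nR+O(\delta n)$.

Each coordinate of $a$ takes $O(L)$ values in the sum $\mathcal Z$. By (4) and Fischer–Hadamard, setting $a_E=0$ decreases $\omega(a)$ by a factor of at most $e^{O(L|E|)}$. At a total cost of $e^{o(n)}$, we may therefore assume $a_E=0$. The term $\omega(0)=e^{O(n)}$ is negligible. For the other terms put
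$$u=a/r,\qquad\nu=\alpha u,\qquad\Lambda=P^\top\nu,\qquad\rho=\|\nu\|_s.$$
Then $\langle\Lambda\rangle=\langle\nu\rangle\le2e^{L^{2/3}}$.

Define
$$D(f,h)=\det\big(\kappa I+\operatorname{diag}(f)P\operatorname{diag}(h)P^\top\operatorname{diag}(f)\big),$$
so that $\det(F(a)+\kappa I)=D(\nu,r\gamma/\Lambda)$. By Cauchy–Binet, $D$ is a polynomial with nonnegative coefficients that is affine in each $f_i^2$ and each $h_j$. Consequently,
$$\frac1n\log\frac{D(f,h)}{D(f',h')}\le2\langle\log^+(f/f')\rangle+\langle\log^+(h/h')\rangle.\tag{25}$$

**Step 1: Terms with $\rho<e^{-L^{2/3}}$.** Apply (25) with the constant vectors $f'=\rho$ and $h'=re^{L\bar\gamma}/\rho$. We have $\langle\log^+(\nu/\rho)\rangle\le1/s$, and (21) gives $\langle\log^+(\rho/\Lambda)\rangle\le1/s$. Hence
$$\frac1n\log\det(F(a)+\kappa I)\le\langle\log(\kappa+\rho e^X)\rangle+O(\sqrt L)\le\bar X-L^{2/3}+O(\sqrt L).$$
There are $e^{O(n\log L)}$ terms, so their total contribution is at most $e^{nR}$ for large $L$.

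**Step 2: Removing $\kappa$.** For the remaining terms, take
$$f=\alpha(u+\theta)\ge\nu,\qquad h=r\gamma/\Lambda,\qquad f'=\theta^2,\qquad h'=\theta re^{L\bar\gamma}.$$
Hoeffding's inequality gives
$$\langle\log^+(f'/f)\rangle\le\langle\log^+(\theta/\alpha)\rangle=o(1),$$
$$\langle\log^+(h'/h)\rangle\le\langle\log^+(\sqrt\theta\,e^{L\bar\gamma}/\gamma)\rangle+\sqrt\theta\langle\Lambda\rangle=o(1).$$
Since $\bar X\ge cL$, it also gives
$$D(f',h')=\prod_k(\kappa+\theta^5e^{X_k})=e^{o(n)}(f')^{2n}(h')^n(\det P)^2.$$
Insert these estimates in (25), using $\log^+y=\log y+\log^+(1/y)$. We get $D(f,h)\le e^{o(n)}(\det P)^2\prod_if_i^2\prod_jh_j$, and so
$$\omega(a)\le e^{o(n)}\Big(\frac r{2\pi e}\Big)^{n/2}|\det W|\;\pi(u)\prod_j(W^\top u)_j^{-1/2},\qquad\pi(u):=\prod_i\delta(u_i+\theta).\tag{26}$$

**Step 3: A small net.** Let $\bar R=2ne^{L^{2/3}}\ge|\nu|$ and $k=\lceil n/L^2\rceil$. Consider a random vector that equals $\bar R$ times the $i$th row of $P$ with probability $\nu_i/\bar R$, and equals $0$ otherwise. Its mean is $\Lambda$.

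Let $\bar w_{\max}<1$ be the largest entry of $\bar w$. The average of $k$ independent copies of this vector has mean squared Euclidean error at most $\bar R^2\bar w_{\max}^L/k$. Some realization is therefore within $\ell_1$ distance $\bar RL\bar w_{\max}^{L/2}\le\theta n/2$ of $\Lambda$.

There are at most $(n+1)^k=e^{o(n)}$ possible averages. We can thus split the remaining terms into $e^{o(n)}$ classes, such that $\langle|\Lambda-\Lambda'|\rangle\le\theta$ for any two members of a class.

**Step 4: The sum over a class.** Let $\bar u$ be the mean of $u$ over a class $\mathcal C$ with weights $\pi(u)$, and put $\mu=\bar u+\sqrt\theta\,\mu^0$. For every $u\in\mathcal C$, Step 3 and (22) give
$$\langle\log P^\top(\alpha\mu)\rangle\le\langle\log(\Lambda+\sqrt\theta)\rangle+\sqrt\theta\le\langle\log\Lambda\rangle+o(1).$$
So $W^\top u$ may be replaced by $W^\top\mu$ in (26).

Let $y$ range over the $O(L)$ possible values of a coordinate of $u$. By Jensen's inequality and comparison with an integral,
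$$\sum_{u\in\mathcal C}\pi(u)\le\prod_i\Big[e^{\bar u_i/\mu_i}\sum_y\delta(y+\theta)e^{-y/\mu_i}\Big]\le\prod_ie\big[(1+\delta)\mu_i+O(L\theta)\big].$$
Outside $E$ we have $\mu_i\ge\sqrt\theta\,e^{-L^{2/3}}$, so $L\theta=o(\mu_i)$. On $E$ we have $\mu_i\ge e^{-O(L)}$. The product is therefore at most $e^{O(\delta n)}\prod_i(e\mu_i)$, and the class contributes at most
$$e^{O(\delta n)}(er/2\pi)^{n/2}|\det W|\,e^{n\Phi(\mu)}.$$
Since $|\mu|\le(1+2\delta)n$, we have $\Phi(\mu)\le\Gamma_L+\delta$. Also $\frac1n\log|\det W|=\frac Lq\log|\det w|$. Summing over the classes gives
$$\log\mathcal Z\le nR+O(\delta n).\tag{27}$$

### D. Achievability

Let $\mu^*$ attain (10). By homogeneity, the Lagrange conditions are
$$\mu_i^*+\sum_j\frac{W_{ij}\mu_i^*}{(W^\top\mu^*)_j}=2,$$
so $\mu_i^*<2$. By (23) and (24),
$$\log\|\alpha\mu^*\|_s\ge\langle\log(\alpha\mu^*)\rangle\ge-O(\sqrt L).$$
Thus (22) applies, and $\mu=\mu^*+\sqrt\theta\,\mu^0$ satisfies $\Phi(\mu)\ge\Gamma_L-o(1)$.

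We use only the types in $G=[n]\setminus E$. By (4), Fischer–Hadamard and $\mu_i\le3$,
$$\sqrt{\det J_G(\mu_G)}\prod_{i\in G}\mu_i\ge3^{-|E|/2}\sqrt{\det J(\mu)}\prod_i\mu_i=3^{-|E|/2}|\det W|\,e^{n\Phi(\mu)}.$$
On $G$ we have $\theta\le\mu_i\le3$, while $g$ and $g^2/r$ grow exponentially in $L$. Both $|G|$ and $|\mu_G|$ are $(1+o(1))n$, and $|E|\log r=o(n)$. Apply Theorem 2(b) to $W_G$, with $\mu_G$ rescaled to have sum $|G|$. This gives $\frac1n\log M^*\ge R-o(1)$, and completes the proof of (11).

### E. Agreement with (8)

Proposition 1 and (27) give $\frac12\log r+\Delta(W)\le R+o(1)$.

For the reverse inequality, let $u_i$ be independent exponential variables with means $\mu_i^*$. Jensen's inequality, applied to $\mathcal V((0,\infty)^n)$, gives
$$n\Delta(W)\ge\sum_i\log(e\mu_i^*)+\log|\det W|-\frac12\sum_j\mathbb E\log(W^\top u)_j-\frac n2\log(2\pi e).$$
Since $\mathbb E\log(W^\top u)_j\le\log(W^\top\mu^*)_j$, the right side is at least $n(R-\frac12\log r)$. Hence (8) holds. ∎
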